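# Byzantine-Resilient Federated Learning on Heterogeneous Data in Few Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo et al. proved that RAGA, a federated learning (FL) algorithm with local updates, converges to an error floor under Byzantine attacks and data heterogeneity. Later work lowered the floor, but its round counts still grow polynomially with the smoothness constant or the condition number $\kappa$. We show that local computation can replace most of this communication. Suppose that honest users hold more than half of the data and that their gradients are within $\theta$ of the global gradient. For non-convex losses, two rounds give a gradient norm of at most $4\theta$ plus any prescribed tolerance, while one round cannot give $O(\theta)$. For $\mu$-strongly convex losses and Byzantine fraction $\beta$, the optimal floor $O(\beta^2\theta^2/\mu)$ is reached in $O(1/\beta)$ rounds for every $\kappa$, which is optimal for large $\kappa$. Under general $(G,B)$-dissimilarity with convex local losses, we reach the floor of robust gradient descent, over its whole range of Byzantine fractions, in a number of rounds logarithmic in $\kappa$. The best earlier dependence was $\sqrt\kappa$, and $\kappa$ near the breakdown point.

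## I. Introduction

In FL, a server trains a model on data that remain with the users. Some users may be Byzantine and send arbitrary messages. When the data are heterogeneous, the server cannot tell an attacker from an honest user with unusual data, so every algorithm has an error floor. An algorithm is then judged by the height of its floor and by the number of communication rounds it needs to get there.

Local updates are meant to save rounds. Zuo et al. [1] allow any number of them in RAGA, which aggregates by the geometric median, and they prove convergence for non-convex and strongly convex losses. Their bounds, however, do not improve as the users do more local work. This paper strengthens both of their theorems by turning local work into fewer rounds.

### A. Related Works

Table I lists the closest results. Here $L$ is the smoothness constant, $\kappa=L/\mu$, $\Delta$ is the initial gap, $\sigma^2$ is the gradient variance, and $C_\alpha$ is the honest share of the data. Heterogeneity is bounded either uniformly by $\theta$, or in variance by $\zeta^2+b^2\|\nabla F\|^2$. The latter condition is usually called $(G,B)$-dissimilarity. The robustness coefficient of the aggregation rule is $\nu$.

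**Table I.** Floors and rounds, up to constants. The error is $\|\nabla F\|^2$ for non-convex (NC) losses and $F-F^*$ for strongly convex (SC) losses. The symbol $\ell$ is the logarithm of $\Delta$ divided by the floor. Except for RAGA, local batches are large enough to make noise negligible.

| Reference | Loss | Heterogeneity | Floor | Rounds |
|---|---|---|---|---|
| RAGA [1] | NC | $\theta$ | $\frac{\theta^2+\sigma^2}{(2C_\alpha-1)^2}$ | polynomial in $L\Delta$ |
| Robust descent [3], [5] | NC | $\theta$ | $\beta^2\theta^2$ | $L\Delta/(\beta\theta)^2$ |
| **Theorem 1** | NC | $\theta$ | $\theta^2$ | $2$ |
| RAGA [1] | SC | $\theta$ | $\frac{\kappa(\theta^2+\sigma^2)}{\mu(2C_\alpha-1)^2}$ | $\kappa^2\ell$ |
| Robust descent [4] | SC | $\nu b^2<1$ | $\frac{\nu\zeta^2}{\mu(1-\nu b^2)}$ | $\frac{\kappa\ell}{1-\nu b^2}$ |
| Shi et al. [8] | SC | $b=0$ | $\nu\zeta^2/\mu$ | $\tilde O(\sqrt\kappa)$ |
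| Gaucher et al. [9] | SC | $\nu b^2<1/16$ | $\nu\zeta^2/\mu$ | $(\sqrt\kappa+\nu b^2\kappa)\ell$ |
| **Theorem 2** | SC | $\theta$ | $\beta^2\theta^2/\mu$ | $1/\beta$ |
| **Theorem 3** | SC | $\nu b^2<1$ | $\frac{\nu\zeta^2}{\mu(1-\nu b^2)}$ | $\frac1{\sqrt\nu}+\frac{1+b^2}{1-\nu b^2}(\ell+\log\kappa)$ |

Order-optimal floors were obtained by bucketing [2] and nearest-neighbor mixing [3]. They were extended to $(G,B)$-dissimilarity in [4], [6], and the floor under uniform heterogeneity appears in [5]. In the analysis of [7], local steps reduce the effect of noise, but the round count remains polynomial in $L$. Acceleration was studied in [8], [9]. Gaucher et al. [9] obtain further savings when the server has a trusted proxy loss with a similar Hessian. We assume no such proxy.

Several of our tools come from fault-free optimization. FedProx [10] is gradient descent on the average of the local Moreau envelopes [11]. For Lipschitz losses, the error of this smoothing is bounded in [12], and accelerating it is optimal [13], [14]. Our treatment of inexact gradients draws on [9], [15] and on the restarts of [16].

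On the robustness side, one-round aggregation of local minimizers was analyzed for identically distributed data in [17]. Validation of models by other clients was proposed as a defense in [18]. The center and the filter of Section III follow [19], [20].

### B. Motivations and Contributions

Lower bounds of order $\sqrt\kappa$, such as the one in [8], count gradient queries. They leave open how many *rounds* are needed when users may compute between rounds. Our contributions are as follows.

- **Algorithm.** We give a Robust Average Proximal Algorithm (RAPA). Users solve local subproblems, and the server either aggregates the solutions or selects one by a vote. No trusted user or public dataset is needed.
- **Upper bounds.** Under the assumptions of [1], without bounded gradients, a constant number of rounds gives the order-optimal error for any constant Byzantine fraction below one half. Under $(G,B)$-dissimilarity, the dependence on $\kappa$ becomes logarithmic. The main new fact is that Moreau smoothing preserves $(G,B)$-dissimilarity with the same constants (Lemma 4). It therefore lowers the condition number without lowering the tolerated Byzantine fraction.
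- **Lower bounds.** One round cannot match our non-convex guarantee, although it does when there are no attackers. An adaptation of known constructions shows that the terms $1/\beta$ and $1/\sqrt\nu$ are necessary.

### C. Organization and Notation

Section II states the problem, Section III describes RAPA, and Section IV gives the results. Section V concludes, and the appendices contain the proofs.

*Notation:* Norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters, the tolerances and the inverse failure probability. For convex $h$, the Moreau envelope is
$$h^\lambda(x)=\min_y\Big\{h(y)+\frac{\|y-x\|^2}{2\lambda}\Big\}.$$
It is convex and $1/\lambda$-smooth. Its gradient is $(x-y)/\lambda$, where $y$ is the minimizer, called the proximal point.

## II. Problem Statement

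There are $M$ users. User $m$ has a loss $F_m:\mathbb R^p\to\mathbb R$ and a known share $\alpha_m>0$ of the data, with $\sum_m\alpha_m=1$. The honest users form an unknown set $\mathcal H$, fixed before the run, with
$$C_\alpha=\sum_{m\in\mathcal H}\alpha_m>\tfrac12 .$$
The other $B$ users are Byzantine. They know all losses and the whole history, and they may collude.

We write $\mathbb E_{\mathcal H}z_m=\sum_{m\in\mathcal H}\alpha_mz_m/C_\alpha$ and $\operatorname{Var}_{\mathcal H}(z_m)=\mathbb E_{\mathcal H}\|z_m-\mathbb E_{\mathcal H}z_m\|^2$. The honest average loss is $\bar F=\mathbb E_{\mathcal H}F_m$.

**Problem 1.** Minimize $F$, or find an approximate stationary point of it, starting from $w^1$ with $F(w^1)-\inf F\le\Delta$.

The global loss $F$ may be $\sum_m\alpha_mF_m$, as in [1], or $\bar F$, as in most other work. A *round* consists of one broadcast, at most $K$ stochastic gradient evaluations per user, and one upload per user. We want few rounds $T$, with $K$ polynomial in the parameters.

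## III. Proposed Strategy: Robust Average Proximal Algorithm (RAPA)

Fix a local tolerance $\epsilon>0$ and a failure probability $\delta\in(0,1)$. Honest users have three routines. The first two are implemented in Appendix E.

- $\mathrm{Est}_m(y)$ returns a vector within $\epsilon$ of $\nabla F_m(y)$.
- $\mathrm{Solve}_m(x,\lambda)$ returns $y$ with $\|\nabla F_m(y)+(y-x)/\lambda\|\le4\epsilon$. The value $\lambda=\infty$ is allowed.
- $\mathrm{Walk}_m$ starts at $w^1$ and takes $\lceil2L\Delta/\epsilon^2\rceil$ steps $y\leftarrow y-\frac{\epsilon}{L}\frac{g}{\|g\|}$, where $g=\mathrm{Est}_m(y)$. It returns the point with the smallest $\|g\|$, stopping early if $g=0$.

The *center* of weighted vectors $z_1,\dots,z_M$ is the $z_i$ that needs the smallest closed ball around it to cover weight more than $1/2$. The rule $\mathrm{Agg}_r$ replaces each vector farther than $4r$ from the center by the center, and then takes the weighted average.

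At the start, the server draws $\lceil\log_2(2/\delta)\rceil$ *proposers* independently with probabilities $\alpha_m$. It then uses two kinds of interaction.

**Vote$(x,\lambda)$, two rounds.** Each proposer uploads a candidate, computed by Walk for non-convex losses and by $\mathrm{Solve}(x,\lambda)$ otherwise. The server broadcasts the candidates. Each user gives candidate $y$ the score $\|\mathrm{Est}_m(y)+(y-x)/\lambda\|$. The candidate with the smallest weighted median score wins.

**Prox$(x,\lambda)$, one round.** Each user uploads $z_m=(x-\mathrm{Solve}_m(x,\lambda))/\lambda$. The server returns $\mathcal A(z_1,\dots,z_M)$ for an aggregation rule $\mathcal A$.

For non-convex losses, RAPA is $\mathrm{Vote}(w^1,\infty)$. For strongly convex losses, it is Algorithm 1.

> **Algorithm 1.** Input: a point $x_0$, a target $\xi$, parameters $\Delta_0,\zeta,b,a,\rho$, and a rule $\mathcal A$.
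>
> **Step 1 (Accelerated epochs).** Let $J=\max\{1,\lceil\log_2(\Delta_0/\xi)\rceil\}$. For $j=1,\dots,J$, set
> $$\xi_j=2^{J-j}\xi,\quad k_j=1+b^2+\frac{4\zeta^2}{\mu\xi_j},\quad\lambda_j=\frac1{\mu k_j},\quad n_j=\Big\lceil46\sqrt{k_j/\rho}+2048\,ak_j/\rho\Big\rceil .$$
> Start from $y_0=v_0=x_{j-1}$, and for $t=1,\dots,n_j$ compute
> $$q_t=y_{t-1}+\tfrac{2}{t+1}(v_{t-1}-y_{t-1}),\qquad g_t=\mathrm{Prox}(q_t,\lambda_j),$$
> $$y_t=q_t-\lambda_jg_t,\qquad v_t=v_{t-1}-\frac{128\,t}{\mu n_j(n_j+1)}\,g_t .$$
> Set $x_j=y_{n_j}$.
>
> **Step 2 (Removal of the smoothing).** Use one of the following.
>
> *Voting:* output $\mathrm{Vote}(x_J,\lambda_J)$.
>
> *Annealing:* let $\gamma=\rho/(1+b^2)$ and $(x,\lambda)=(x_J,\lambda_J)$. Repeat $\lceil\ln\kappa/\ln(1+\gamma)\rceil$ times: $x\leftarrow x-\lambda\,\mathrm{Prox}(x,\lambda)$, then $\lambda\leftarrow\lambda/(1+\gamma)$. Output $x$.

Step 1 minimizes the surrogate $\Phi_\lambda=\mathbb E_{\mathcal H}F_m^\lambda$, whose smoothness does not depend on $L$. A small surrogate error may still leave an error in $F$ that is up to $\kappa$ times larger. Step 2 removes this factor.

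## IV. Analysis of Convergence and Robustness

### A. Assumptions

The following conditions concern $F$ and the honest users. The algorithm knows the constants in those that are imposed.

**Assumption 1 (Smoothness).** The gradients $\nabla F$ and $\nabla F_m$ are $L$-Lipschitz.

**Assumption 2 (Stochastic gradients).** At any point, user $m$ can draw fresh, independent, unbiased estimates of $\nabla F_m$ with variance at most $\sigma^2$.

**Assumption 3 (Convexity).** $F$ is $\mu$-strongly convex, with minimum $F^*$. Each $F_m$ is (a) $\mu$-strongly convex, or (b) convex.

**Assumption 4 (Uniform heterogeneity).** $\|\nabla F_m(w)-\nabla F(w)\|\le\theta$ for all $w$.

Under Assumption 4, let $\beta$ be the least number such that
$$1-C_\alpha\le\beta\qquad\text{and}\qquad\sup_w\|\nabla\bar F(w)-\nabla F(w)\|\le2\beta\theta. \tag{1}$$
Always $\beta\le1/2$. We have $\beta=1-C_\alpha$ if $F=\bar F$. The same holds if $F=\sum_m\alpha_mF_m$ and the true losses of all users obey Assumption 4. The algorithm does not need to know $\beta$.

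**Assumption 5 (General heterogeneity).** $F=\bar F$, and for all $w$,
$$\operatorname{Var}_{\mathcal H}(\nabla F_m(w))\le\zeta^2+b^2\|\nabla\bar F(w)\|^2. \tag{2}$$
The server has a rule $\mathcal A$ with $\|\mathcal A(z_1,\dots,z_M)-\mathbb E_{\mathcal H}z_m\|^2\le\nu\operatorname{Var}_{\mathcal H}(z_m)$ for all inputs, where $\nu>0$.

For equal weights, this is the robustness criterion of [3]. Rules with $\nu=O(B/M)$ exist when $B/M$ is bounded away from $1/2$ [3].

### B. Convergence Analysis

#### 1) Case I: Non-Convex Loss

**Theorem 1.** Under Assumptions 1, 2 and 4, each of the following holds with probability at least $1-\delta$, with $K=\tilde O\big((1+L\Delta/\epsilon^2)(1+\sigma^2/\epsilon^2)\big)$.

(i) After two rounds, the output $\hat w$ of RAPA satisfies
$$\|\nabla F(\hat w)\|\le4\theta+5\epsilon .$$

(ii) For $T\ge4$, combining RAPA with robust gradient descent gives, in $T$ rounds,
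$$\|\nabla F(\hat w)\|\le\min\Big\{4\theta,\sqrt{2L\Delta/(T-3)}\Big\}+30\beta\theta+15\epsilon .$$

*Proof:* See Appendix A.

**Remark 1.**

- As $T\to\infty$, Theorem 1 of [1] bounds the squared gradient norm by $(16\theta^2+8\sigma^2)C_\alpha^2/(2C_\alpha-1)^2$ when the median is exact. Part (i) approaches $16\theta^2$ in two rounds. It has no noise floor and does not blow up as $C_\alpha\to1/2$.
- For constant $\beta$, order $\theta$ is optimal [5]. Earlier guarantees need order $L\Delta/\theta^2$ rounds to reach it.
- For small $\beta$ and targets well below $\theta$, part (ii) retains the known rate. We claim no gain in that regime.

#### 2) Case II: Strongly Convex Loss

In this case Algorithm 1 starts from $x_0=\mathrm{Vote}(w^1,\infty)$ and ends by voting. Its parameters are
$$\epsilon=\sqrt{\mu\xi},\quad\Delta_0=(2\theta+3\epsilon)^2/\mu,\quad\zeta=\theta,\quad b=a=0,\quad\rho=1,\quad\mathcal A=\mathrm{Agg}_{\theta+4\epsilon}.$$

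**Theorem 2.** Let Assumptions 1, 2, 3(a) and 4 hold, and let $\xi>0$. With probability at least $1-\delta$,
$$F(\hat w)-F^*\le C\Big(\xi+\frac{\beta^2\theta^2}{\mu}\Big)\qquad\text{after}\qquad T\le C\Big(1+\frac{\theta}{\sqrt{\mu\xi}}\Big)$$
rounds, with $K=\tilde O\big(\sqrt\kappa+\sigma^2/(\mu\xi)\big)$.

*Proof:* See Appendix B.

**Remark 2.**

- Taking $\xi=\beta^2\theta^2/\mu$ gives the optimal floor in $O(1/\beta)$ rounds. This count does not depend on $\kappa$, $\Delta$, $\sigma$ or $p$.
- The floor in Theorem 2 of [1] is larger by a factor of order at least $\kappa/(\beta(2C_\alpha-1))^2$.

#### 3) Case III: Strongly Convex Loss with General Heterogeneity

In this case Algorithm 1 starts from $x_0=w^1$, uses the rule of Assumption 5, and ends by annealing. Its remaining parameters are
$$\Delta_0=\Delta,\quad\rho=\tfrac12(1-\nu b^2),\quad a=(1+\rho)\nu b^2,\quad\epsilon^2=\rho^2\mu\xi/(1+\nu).$$

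**Theorem 3.** Let Assumptions 1, 2, 3(b) and 5 hold with $\nu b^2<1$. Let $\xi>0$ satisfy $\xi\ge\frac{\nu\zeta^2}{\mu(1-\nu b^2)}$. With probability at least $1-\delta$, we have $F(\hat w)-F^*\le C\xi$ after
$$T\le C\left[\frac{\zeta}{\sqrt{\mu\xi(1-\nu b^2)}}+\frac{1+b^2}{1-\nu b^2}\,\log\Big(2\kappa\Big(1+\frac\Delta\xi\Big)\Big)\right]$$
rounds, with $K=\tilde O(\sqrt\kappa+\sigma^2/\epsilon^2)$. The first term in the bracket is at most $1/\sqrt\nu$.

*Proof:* See Appendix C.

**Remark 3.**

- The condition $\nu b^2<1$ and the order of the floor are those of robust gradient descent with the same rule [4], [9]. Like [1] and [9], but unlike [4], we need convex local losses.
- Up to the term $\log\kappa$, the theorem replaces $\kappa$ by $1/\nu$ in the round count of [9]. It also extends the range from $\nu b^2<1/16$ to $\nu b^2<1$. For fixed $\nu$ and $b$, the dependence on $\kappa$ drops from polynomial to logarithmic.

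### C. Lower Bounds

Let the weights be equal, $F=\bar F$ and $w^1=0$. An algorithm may be randomized and may send arbitrary messages. In each round, every user makes at most $K$ adaptive queries for exact values and gradients of its own loss. All queries and the output have norm at most $R$. The numbers $K$ and $R$ are arbitrary, and the dimension $p$ is taken large in terms of them and the other parameters.

**Theorem 4.**

(a) Let $M=kB$ for an integer $k\ge3$, and let $L\Delta\ge C\theta^2>0$. For every one-round algorithm, there is an instance obeying Assumptions 1, 2 and 4 on which
$$\|\nabla F(\hat w)\|\ge c\,(\theta L\Delta)^{1/3}$$
with probability at least $B/(4M)$.

(b) Let $M$ be even, $B<M/2$ and $\kappa\ge5T^2$. For every $T$-round algorithm, there is an instance obeying Assumptions 1, 2, 3(a) and 4, with at most $B$ Byzantine users, on which
$$F(\hat w)-F^*\ge\frac{c\,\theta^2}{\mu}\Big(\frac{B^2}{M^2}+\frac1{T^2}\Big)$$
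with probability at least $1/2$.

*Proof:* See Appendix D.

**Remark 4.**

- By (a) and Theorem 1, a high-probability guarantee of order $\theta$ takes exactly two rounds. Without attackers, one call of Walk gives it in one round.
- Part (b) adapts the chain of [13] and the two-point argument of [2], [5]. We include it to certify that Theorem 2 is tight for large $\kappa$. Since the chain obeys (2) with $\zeta=\theta$ and $b=0$, the term $1/\sqrt\nu$ in Theorem 3 is also necessary.

## V. Conclusion

With enough local computation, Byzantine-resilient FL on strongly convex losses reaches its error floor without polynomial dependence on the condition number. For non-convex losses, two rounds improve on the limiting guarantee of RAGA.

These results concern communication. We have not optimized the constants or the sample complexity, and $K$ does not benefit from averaging noise across users. We do not know whether the factors $b^2$ and $\log\kappa$ in Theorem 3 are necessary.

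## Appendix A: Proof of Theorem 1

We use three lemmas, proved in Appendix E.

**Lemma 1.** The local routines can be implemented so that, with probability at least $1-\delta/2$, all honest calls of Est and Solve meet their specifications. A call of Est uses $\tilde O(1+\sigma^2/\epsilon^2)$ stochastic gradients. Under Assumption 3, a call of $\mathrm{Solve}_m(x,\lambda)$ with $\lambda\le1/\mu$ uses $\tilde O(\sqrt\kappa+\sigma^2/\epsilon^2)$ of them, up to logarithms of $2+\|\nabla F_m(x)\|/\epsilon$. Under Assumption 3(a), this also holds for $\lambda=\infty$.

**Lemma 2.** If vectors of total weight more than $1/2$ lie within $r$ of a point $u$, then the center is within $3r$ of $u$. If all honest vectors lie within $r$ of $u$, then
$$\|\mathrm{Agg}_r(z_1,\dots,z_M)-\mathbb E_{\mathcal H}z_m\|\le8(1-C_\alpha)r .$$

The probability that no proposer is honest is at most $\delta/2$. In Appendices A–C we work on the event that some proposer is honest and all honest calls succeed. It has probability at least $1-\delta$.

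**Lemma 3.** Let Assumption 4 hold, and put $P=F+\|\cdot-x\|^2/(2\lambda)$. On this event, the winner $\hat y$ of $\mathrm{Vote}(x,\lambda)$ satisfies $\|\nabla P(\hat y)\|\le\|\nabla P(y)\|+2\theta+2\epsilon$ for every candidate $y$.

*Part (i).* Consider the walk of an honest proposer, with $n=\lceil2L\Delta/\epsilon^2\rceil$ steps. Each estimate $g_i$ is within $\theta+\epsilon$ of $\nabla F(y_i)$. If no estimate is zero, smoothness gives
$$F(y_{i+1})\le F(y_i)-\frac\epsilon L\big(\|g_i\|-\theta-\epsilon\big)+\frac{\epsilon^2}{2L}.$$
Summing over the steps,
$$\min_i\|g_i\|\le\theta+\frac{3\epsilon}2+\frac{L\Delta}{n\epsilon}\le\theta+2\epsilon .$$
This also holds if some estimate is zero. The honest candidate therefore has $\|\nabla F\|\le2\theta+3\epsilon$, and Lemma 3 gives (i).

*Part (ii).* In one round, the server can collect the vectors $\mathrm{Est}_m(w)$ and apply $\mathrm{Agg}_{\theta+\epsilon}$. By Lemma 2 and (1), the result $g(w)$ satisfies
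$$\|g(w)-\nabla F(w)\|\le8\beta(\theta+\epsilon)+\epsilon+2\beta\theta\le e:=10\beta\theta+5\epsilon .$$
Any $1/\lambda$-smooth function $h$ satisfies, for every vector $g$,
$$h(w-\lambda g)\le h(w)-\frac\lambda2\Big(\|\nabla h(w)\|^2-\|g-\nabla h(w)\|^2\Big). \tag{3}$$
Run $w^{t+1}=w^t-g(w^t)/L$ for $t=1,\dots,T-3$. Summing (3) gives
$$\min_{t\le T-3}\|\nabla F(w^t)\|\le e+\sqrt{2L\Delta/(T-3)} .$$
Use two more rounds for (i), and one to evaluate $g$ at its output. Return the evaluated point with the smallest $\|g\|$. This selection loses at most $2e$, which proves (ii). The bound on $K$ follows from Lemma 1. ∎

## Appendix B: Proof of Theorem 2

The next two lemmas are proved in Appendices F and G. In both, the honest losses are convex, $\bar F$ is $\mu$-strongly convex with minimizer $\bar w$ and minimum $\bar F^*$, and (2) holds.

**Lemma 4.** For all $x$ and $\lambda>0$, with $\Lambda=(1+b^2)\lambda$,
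$$\operatorname{Var}_{\mathcal H}\big(\nabla F_m^\lambda(x)\big)\le\zeta^2+b^2\|\nabla\Phi_\lambda(x)\|^2, \tag{4}$$
$$\bar F^\Lambda(x)-\tfrac12\lambda\zeta^2\le\Phi_\lambda(x)\le\bar F(x). \tag{5}$$
If $\Lambda\le1/\mu$, then also
$$\tfrac\mu4\|x-\bar w\|^2\le\Phi_\lambda(x)-\bar F^*+\tfrac12\lambda\zeta^2. \tag{6}$$

**Lemma 5.** Let $0<\rho\le1$, $0\le a\le1-\rho$ and $\|x_0-\bar w\|^2\le4\Delta_0/\mu$. Suppose that every output $g$ of $\mathrm{Prox}(x,\lambda)$ satisfies
$$\|g-\nabla\Phi_\lambda(x)\|^2\le e^2+a\|\nabla\Phi_\lambda(x)\|^2. \tag{7}$$
Put $\xi_*=15000\,e^2/(\rho\mu)$. Then Step 1 of Algorithm 1 ends with
$$\Phi_{\lambda_J}(x_J)-\bar F^*\le\tfrac12(\xi+\xi_*),\qquad\lambda_J\zeta^2\le\xi/4,$$
and its number of rounds is at most
$$C\Big[\frac{(1+b^2)J}{\rho}+\frac{\zeta}{\sqrt{\rho\mu\xi}}+\frac{a\zeta^2}{\rho\mu\xi}\Big]. \tag{8}$$
All its iterates stay within a distance of $\bar w$ that is polynomial in the parameters.

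Assumption 4 implies (2) with $\zeta=\theta$ and $b=0$. We verify the other hypotheses of Lemma 5 and then analyze the last vote.

*The votes.* An honest candidate has $\|\nabla P\|\le\theta+4\epsilon$. By Lemma 3 and $\|\nabla\bar F-\nabla F\|\le\theta$, the winner of $\mathrm{Vote}(x,\lambda)$ satisfies
$$\|\nabla\bar F(\hat y)+(\hat y-x)/\lambda\|\le4\theta+6\epsilon. \tag{9}$$
For $\lambda=\infty$, strong convexity gives $\|x_0-\bar w\|^2\le(4\theta+6\epsilon)^2/\mu^2=4\Delta_0/\mu$.

*The proximal rounds.* The function $F_m+\|\cdot-x\|^2/(2\lambda)$ is $1/\lambda$-strongly convex. Its gradient has norm at most $4\epsilon$ at the output of Solve, so
$$\|z_m-\nabla F_m^\lambda(x)\|\le4\epsilon. \tag{10}$$
Its gradient has norm at most $\theta$ at the proximal point of $F$, so likewise $\|\nabla F_m^\lambda(x)-\nabla F^\lambda(x)\|\le\theta$. All honest uploads thus lie within $\theta+4\epsilon$ of $\nabla F^\lambda(x)$. By Lemma 2 and (10), condition (7) holds with $a=0$ and $e=8\beta\theta+20\epsilon$. Hence $\xi_*\le C(\xi+\beta^2\theta^2/\mu)$.

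*The output.* Let $\lambda=\lambda_J$. The function $\bar F+\|\cdot-x_J\|^2/(2\lambda)$ is $1/\lambda$-strongly convex, with minimum $\bar F^\lambda(x_J)$. By (9) and (5),
$$\bar F(\hat w)\le\bar F^\lambda(x_J)+\tfrac\lambda2(4\theta+6\epsilon)^2\le\Phi_\lambda(x_J)+17\lambda\theta^2+36\lambda\epsilon^2 .$$
Since $\lambda\theta^2\le\xi/4$ and $\lambda\epsilon^2\le\xi$, Lemma 5 gives $\bar F(\hat w)-\bar F^*\le C(\xi+\xi_*)$.

Let $w^*$ minimize $F$. By (1) and Young's inequality,
$$\begin{aligned}F(\hat w)-F^*&\le\bar F(\hat w)-\bar F^*+2\beta\theta\|\hat w-w^*\|\\&\le\bar F(\hat w)-\bar F^*+\frac{4\beta^2\theta^2}\mu+\frac\mu4\|\hat w-w^*\|^2 .\end{aligned}$$
The last term is at most $(F(\hat w)-F^*)/2$. Rearranging proves the error bound.

Finally, $J\le C\log(3+2\theta/\epsilon)\le C(1+\theta/\epsilon)$. So (8) and the four voting rounds give the bound on $T$. Solve is called only at $w^1$ and at iterates of Step 1, so Lemmas 1 and 5 give the bound on $K$. ∎

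## Appendix C: Proof of Theorem 3

*The proximal rounds.* Let $g=\mathrm{Prox}(x,\lambda)$ and $d=\nabla\Phi_\lambda(x)$. Inequality (10) used only convexity of $F_m$. Together with Assumption 5 and (4), it gives
$$\|g-d\|\le\sqrt{\nu\zeta^2+\nu b^2\|d\|^2}+4(1+\sqrt\nu)\epsilon .$$
We square this using $(s+t)^2\le(1+\rho)s^2+(1+1/\rho)t^2$:
$$\|g-d\|^2\le a\|d\|^2+2\nu\zeta^2+64(1+\nu)\epsilon^2/\rho .$$
Here $a\le\nu b^2+\rho=1-\rho$. The condition on $\xi$ reads $\nu\zeta^2\le2\rho\mu\xi$. Thus (7) holds with $e^2=68\rho\mu\xi$, and $\xi_*\le C\xi$.

Since $\|w^1-\bar w\|^2\le2\Delta/\mu$, Lemma 5 applies. Because $a\le2\nu b^2$, the last term in the bracket of (8) is at most $4b^2$. Step 1 therefore fits within the stated number of rounds. So does annealing, which takes at most $1+2\gamma^{-1}\ln\kappa$ rounds.

*Annealing.* Consider one step, from $(x,\lambda)$ to $x'=x-\lambda g$ and $\lambda'=\lambda/(1+\gamma)$. Put $u_m=\nabla F_m^\lambda(x)$, $y_m=x-\lambda u_m$ and $V=\operatorname{Var}_{\mathcal H}(u_m)$. Using $y_m$ as a trial point for the new envelope,
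$$F_m^{\lambda'}(x')\le F_m(y_m)+\frac{\|y_m-x'\|^2}{2\lambda'}=F_m^\lambda(x)+\frac\lambda2\Big[(1+\gamma)\|u_m-g\|^2-\|u_m\|^2\Big].$$
Averaging over the honest users gives
$$\Phi_{\lambda'}(x')\le\Phi_\lambda(x)+\frac\lambda2\Big[\gamma V+(1+\gamma)\|g-d\|^2-\|d\|^2\Big].$$
Insert (4) and (7). The coefficient of $\|d\|^2$ in the bracket is
$$\gamma b^2+(1+\gamma)a-1\le\gamma(1+b^2)-\rho=0 .$$
Hence $\Phi_{\lambda'}(x')\le\Phi_\lambda(x)+\frac\lambda2(\gamma\zeta^2+2e^2)$.

The values of $\lambda$ sum to at most $2\lambda_J/\gamma$, and $(1+b^2)\lambda_J\le1/\mu$. The total increase is therefore at most $\lambda_J\zeta^2+2e^2/(\rho\mu)\le C\xi$. So $\Phi_\lambda(x)-F^*\le C\xi$ throughout the annealing. By (6), the iterates stay within $C\sqrt{\xi/\mu}$ of $\bar w$.

*The output.* At the end, $\Lambda=(1+b^2)\lambda\le1/L$. For any $y$, smoothness and $\|\nabla F(y)\|^2\le2L(F(y)-F^*)$ give
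$$\begin{aligned}F(\hat w)-F^*&\le F(y)-F^*+\frac{\|\nabla F(y)\|^2}{2L}+L\|\hat w-y\|^2\\&\le2\Big[F(y)-F^*+\frac{\|\hat w-y\|^2}{2\Lambda}\Big].\end{aligned}$$
Minimizing over $y$ and applying (5),
$$F(\hat w)-F^*\le2\big(\Phi_\lambda(\hat w)-F^*\big)+\lambda\zeta^2\le C\xi .$$

By (2), $\alpha_m\|\nabla F_m\|^2\le\zeta^2+(1+b^2)\|\nabla F\|^2$. The local gradients at all broadcast points are thus polynomially bounded, and Lemma 1 gives the bound on $K$. ∎

## Appendix D: Proof of Theorem 4

Both parts hide a low-dimensional instance by a random rotation, as in [14]. Byzantine users may be assigned the true loss $F$, so the two conventions for $F$ agree.

### Part (a)

Split the users into $k$ groups of size $B$. Each group will see the loss only along its own line, so no group can check what another reports.

*Construction.* Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let $0<\eta\le1/20$ and $D=8/\eta$. Define $\psi$ and $s$ by $\psi(0)=s(0)=0$ and
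$$\psi'(t)=S(t-D-2)-1,\qquad s'(t)=S(t+1)S(11-t).$$
Let $\omega(t)=t-s(t)$ for $t<0$, and $\omega(t)=0$ otherwise. Then $|s|\le11$ and $\omega\le0$. For $x=(x_0,\dots,x_k)$ and $1\le i\le k$, put
$$f_i(x)=\psi\big(x_0+\eta s(x_i)\big)-\eta\,\omega(x_i),$$
and let $\mathcal L_i$ be the line spanned by $\mathbf e_0+\eta\mathbf e_i$. These functions have three properties.

1. $\|\nabla f_i(x)-\psi'(x_0)\mathbf e_0\|\le C\eta$ everywhere.
2. $\partial_0f_i(x)=-1$ if $x_0\le D+1$.
3. $f_i(x)=\psi(x_0+\eta x_i)$ if $\operatorname{dist}(x,\mathcal L_i)<1/2$.

The first two follow by differentiation. For the third, note that $|x_i-\eta x_0|<1$. If $0\le x_i\le10$, then $s(x_i)=x_i$ and $\omega(x_i)=0$. If $x_i<0$, then $x_0<1/\eta$, and $\psi(t)=-t$ at both arguments. If $x_i>10$, then $x_0>9/\eta$, and both arguments lie where $\psi$ is constant.

Next define
$$\chi_j(x)=S(x_0-D)\Big[1-\sum_{i\ne j}S\big(2-\operatorname{dist}(x,\mathcal L_i)\big)\Big].$$
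A point within distance 2 of both $\mathcal L_i$ and another of the lines has $|x_i|\le2$ and $|x_i-\eta x_0|<3$, so $x_0<D$. Hence at most one summand is nonzero when $x_0\ge D$. It follows that $\chi_j$ and its first two derivatives are bounded by absolute constants, and that $\chi_j=0$ within distance 1 of each $\mathcal L_i$ with $i\ne j$. Moreover, whenever $x_0\ge D+1$, some $j$ has $\chi_j(x)=1$.

Draw $j\in\{1,\dots,k\}$ and $\varphi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$ uniformly. Independently, draw a uniformly random $p\times(k+2)$ matrix $U$ with orthonormal columns $u_0,\dots,u_{k+1}$. Write $(x,y)=U^\top w$. Each group $i\ne j$ is honest and has the loss
$$f_i(x)+\chi_j(x)\sin(y+\varphi).$$
Group $j$ is Byzantine and acts as if its loss were $\psi(x_0+\eta x_j)$. The honest losses are $C_1$-smooth and have heterogeneity at most $C_2\eta$, for absolute constants $C_1,C_2$. The initial gap is at most $D+4\le9/\eta$.

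*Indistinguishability.* In the *ideal run*, every group $i$ is answered from $\psi(\langle v_i,w\rangle)$, where $v_i=u_0+\eta u_i$. This run does not depend on $(j,\varphi)$.

Since there is only one round, the queries of group $i$ depend only on $v_i$ and the algorithm's randomness. For such a query $w$, the distance $\operatorname{dist}(x,\mathcal L_i)$ is the norm of the projection of $w$ onto $\operatorname{span}(u_0,\dots,u_k)\cap v_i^\perp$. Given $v_i$, this is a uniformly random $k$-dimensional subspace of $v_i^\perp$. The expected squared distance is thus at most $kR^2/(p-1)$.

For large $p$, Markov's inequality and a union bound show that all $MK$ distances are below $1/2$ with probability at least $1/2$. On this event, property 3 and the vanishing of $\chi_j$ show that the real run equals the ideal run for every $(j,\varphi)$.

*The error.* Let $(x,y)$ be the coordinates of the ideal output. If $x_0\le D+1$, then $\partial_0F=-1+\partial_0\chi_j(x)\sin(y+\varphi)$. This has absolute value at least 1 for at least two of the four phases. Otherwise, for some $j$ we have $\partial_yF=\cos(y+\varphi)$, which has absolute value at least $1/\sqrt2$ for at least two phases.

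Thus $\|\nabla F(\hat w)\|\ge1/\sqrt2$ with probability at least $\frac12\cdot\frac1k\cdot\frac12$. By averaging, some fixed $(U,j,\varphi)$ has this failure probability.

*Scaling.* Replace each loss $h$ by $\frac{C_1\vartheta^2}{L}h\big(\frac{Lw}{C_1\vartheta}\big)$, where $\vartheta=\theta/(C_2\eta)$. This multiplies gradients by $\vartheta$ and only rescales $R$. The new instance is $L$-smooth, has heterogeneity at most $\theta$, and has gap at most $C\theta^2/(L\eta^3)$. Take $\eta=(C\theta^2/(L\Delta))^{1/3}$, which is at most $1/20$ by hypothesis. Then $\vartheta\ge c(\theta L\Delta)^{1/3}$.

### Part (b)

It suffices to prove each term separately.

*The term $B^2/M^2$.* Give two disjoint groups of $B$ users the losses $\frac\mu2\|w\|^2\pm\theta w_1$, and give all other users $\frac\mu2\|w\|^2$. One of the two groups is Byzantine but follows the protocol. The two cases produce the same run, and their minimizers are $2\theta B/(\mu(M-B))$ apart. In one case the error is therefore at least $\theta^2B^2/(2\mu M^2)$ with probability at least $1/2$.

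*The term $1/T^2$.* All users are honest. Put
$$q=\exp(-1/T),\qquad\mu_0=\frac{(1-q)^2}{2q}=\cosh(1/T)-1\ge\frac1{2T^2}.$$
Fix the constant $x_0=(1-q)^{-1/2}$. For $x\in\mathbb R^n$ and $\tau\ge0$, let $d_l=(|x_{l-1}-x_l|-2\tau)_+$. Let $H(r)=r^2/2$ for $r\le1$, and $H(r)=r-1/2$ otherwise. For $i\in\{0,1\}$, define
$$h_i(x)=H\big(\|(d_l)_{l\equiv i\ (\mathrm{mod}\ 2)}\|\big).$$
This is the Moreau envelope of the distance to a cube, composed with an affine map whose linear part has norm at most $\sqrt2$. So $h_i$ is convex, $\sqrt2$-Lipschitz and 2-smooth. On the open set $Z_t=\{x:|x_l|<\tau\text{ for all }l>t\}$, the function $h_{t\bmod2}$ depends only on $x_1,\dots,x_t$.

Let $x^*$ minimize $f=\frac{\mu_0}2\|x\|^2+\frac12(h_0+h_1)$, and put $x_l^\circ=x_0q^l$. We have $\sum_l(x^\circ_{l-1}-x^\circ_l)^2\le1/(1+q)<1$. So for $\tau=0$, near $x^\circ$,
$$f(x)=\tfrac{\mu_0}2\|x\|^2+\tfrac14\sum_l(x_{l-1}-x_l)^2 .$$
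All partial derivatives of this function vanish at $x^\circ$, except the last, which tends to zero as $n\to\infty$. By strong convexity, $x^*$ is arbitrarily close to $x^\circ$ for $n$ large and then $\tau>0$ small. Also $\sum_{l>T}x_0^2q^{2l}\ge q^{2T+1}/(4\mu_0)$. We may therefore fix $n$ and $\tau>0$ so that
$$\|x-x^*\|^2\ge\frac{\exp(-3)}{5\mu_0}\qquad\text{for all }x\in Z_T. \tag{11}$$

Give the users of parity $i$ the loss $\frac{\mu_0}2\|w\|^2+h_i(U^\top w)$, where $U$ is a uniformly random $p\times n$ matrix with orthonormal columns. The global minimizer is $Ux^*$.

In the ideal run, a user of parity $i$ in round $t$ is answered with all columns after column $t'$ set to zero. Here $t'\in\{t-1,t\}$ has parity $i$. By induction, this user's queries depend on $U$ only through its first $t'$ columns, and the output depends only on the first $T$.

For such a point $w$ and any later column $u_l$, we have $\mathbb E\langle u_l,w\rangle^2\le R^2/(p-n)$. For large $p$, with probability at least $1/2$, every query thus has $U^\top w\in Z_{t'}$ and the output has $U^\top\hat w\in Z_T$. On this event the real and ideal runs coincide, and (11) applies.

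Finally, replace each loss $h$ by $\frac{\vartheta^2\mu_0}{\mu}h\big(\frac{\mu w}{\vartheta\mu_0}\big)$, where $\vartheta=\theta/\sqrt2$. The new losses are $\mu$-strongly convex and have heterogeneity at most $\theta$. Their smoothness constant is at most $\mu(1+2/\mu_0)\le5\mu T^2\le L$. By (11), the error is at least $c\vartheta^2\mu_0/\mu\ge c\theta^2/(\mu T^2)$. Averaging over $U$ gives a fixed instance. ∎

## Appendix E: Proofs of Lemmas 1–3

*Proof of Lemma 2.* The ball of radius $2r$ around any of the given vectors covers all of them. So the ball of radius $2r$ around the center has weight more than $1/2$, and it must contain one of them. Hence the center is within $3r$ of $u$.

In the second claim, every honest vector is within $4r$ of the center and is left unchanged. After the replacement, each Byzantine vector is within $4r$ of the center, and so within $8r$ of $\mathbb E_{\mathcal H}z_m$. These vectors have total weight $1-C_\alpha$. ∎

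*Proof of Lemma 3.* Each honest score of $y$ is within $\theta+\epsilon$ of $\|\nabla P(y)\|$. The Byzantine weight is below $1/2$, so a weighted median lies between two honest scores and has the same accuracy. Comparing the median scores of $\hat y$ and $y$ proves the claim. ∎

*Proof of Lemma 1.* The mean of $\lceil1+36\sigma^2/\epsilon^2\rceil$ samples is within $\epsilon/3$ of the gradient with probability at least $3/4$. Est returns the center of $N$ such means with equal weights, as in [19]. By Hoeffding's inequality and Lemma 2, it fails with probability at most $\exp(-N/8)$.

For Solve we use [21, Corollary 1]. For a convex $L'$-smooth function $P$ with initial gap at most $\Delta'$ and gradient variance at most $\sigma^2$, that result finds $y'$ with $\mathbb E\|\nabla P(y')\|\le\epsilon'$ using $\tilde O(\sqrt{L'\Delta'}/\epsilon'+\sigma^2/\epsilon'^2)$ stochastic gradients.

Take $P=F_m+\|\cdot-x\|^2/(2\lambda)$. It is $L'$-smooth and $\mu'$-strongly convex with $L'/\mu'\le1+\kappa$. Maintain a point $y$ and a bound $r\ge\|\nabla P(y)\|$, starting from $y=x$ and $r=\|\mathrm{Est}_m(x)\|+\epsilon$.

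While $r>4\epsilon$, run the cited method from $y$ with $\Delta'=r^2/(2\mu')$ and $\epsilon'=r/16$. This costs $\tilde O(\sqrt\kappa+\sigma^2/\epsilon^2)$ and gives $\|\nabla P(y')\|\le r/8$ with probability at least $1/2$. Repeat until the estimated norm of $\nabla P(y')$ is at most $r/8+\epsilon$. Then $\|\nabla P(y')\|\le r/8+2\epsilon\le5r/8$, so replace $(y,r)$ by $(y',5r/8)$. There are $O(\log(2+\|\nabla F_m(x)\|/\epsilon))$ replacements.

Number each user's estimates and repeat loops by $i=1,2,\dots$, and allow the $i$th a failure probability $\delta_i=\delta/(2Mi(i+1))$. This requires $O(\log(1/\delta_i))$ batches or attempts. Samples are fresh, so these bounds hold conditionally on the past. A union bound gives total failure probability at most $\delta/2$. ∎

## Appendix F: Proof of Lemma 4

Let $u_m=\nabla F_m^\lambda(x)$, $y_m=x-\lambda u_m$ and $d=\mathbb E_{\mathcal H}u_m=\nabla\Phi_\lambda(x)$. Optimality of the proximal point gives $u_m=\nabla F_m(y_m)$.

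Since $\bar F$ is strongly convex, there is a point $y$ with $\nabla\bar F(y)=d$. Put $g_m=\nabla F_m(y)$, so that $\mathbb E_{\mathcal H}(u_m-g_m)=0$. Monotonicity of each $\nabla F_m$ gives
$$0\le\mathbb E_{\mathcal H}\langle u_m-g_m,\,y_m-y\rangle=-\lambda\,\mathbb E_{\mathcal H}\langle u_m-g_m,\,u_m-d\rangle .$$
The equality holds because $y_m-y$ and $-\lambda(u_m-d)$ differ by a vector independent of $m$. Hence
$$\operatorname{Var}_{\mathcal H}(u_m)\le\mathbb E_{\mathcal H}\langle g_m-d,\,u_m-d\rangle\le\sqrt{\operatorname{Var}_{\mathcal H}(g_m)\operatorname{Var}_{\mathcal H}(u_m)} .$$
Applying (2) at $y$ proves (4).

The upper bound in (5) follows from $F_m^\lambda\le F_m$. For the lower bound, now let $y$ be the proximal point of $\bar F$ at $x$ with parameter $\Lambda$. Put $g_m=\nabla F_m(y)$ and $g=\nabla\bar F(y)=(x-y)/\Lambda$. Replacing $F_m$ by its tangent at $y$ gives
$$F_m^\lambda(x)\ge F_m(y)+\langle g_m,x-y\rangle-\tfrac\lambda2\|g_m\|^2 .$$
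By (2), $\mathbb E_{\mathcal H}\|g_m\|^2\le\zeta^2+(1+b^2)\|g\|^2$. Averaging yields
$$\Phi_\lambda(x)\ge\bar F(y)+\tfrac\Lambda2\|g\|^2-\tfrac12\lambda\zeta^2=\bar F^\Lambda(x)-\tfrac12\lambda\zeta^2 .$$

Finally, taking envelopes in $\bar F\ge\bar F^*+\frac\mu2\|\cdot-\bar w\|^2$ gives $\bar F^\Lambda(x)\ge\bar F^*+\frac{\mu}{2(1+\Lambda\mu)}\|x-\bar w\|^2$. With (5), this proves (6). ∎

## Appendix G: Proof of Lemma 5

*One epoch.* Drop the index $j$ from $k,\lambda,n$, and write $\Phi=\Phi_\lambda$. By (6), $\Phi$ has a minimizer $x^\circ$. By (5), $\Phi(x^\circ)\le\bar F^*$. Put
$$s=\frac{128k}{n(n+1)},\qquad\eta_t=s\lambda t,\qquad A_t=\sum_{i\le t}\eta_i .$$
Then $v_t=v_{t-1}-\eta_tg_t$ and $A_tq_t=A_{t-1}y_{t-1}+\eta_tv_{t-1}$. The definitions and the choice of $n$ give
$$A_n=64/\mu,\qquad\eta_t^2\le2s\lambda A_t,\qquad s\le\rho/16,\qquad san\le\rho/16. \tag{12}$$

Let $d_t=\nabla\Phi(q_t)$, $D_t=\|v_t-x^\circ\|$ and $\Psi_t=A_t(\Phi(y_t)-\Phi(x^\circ))+D_t^2/2$. Convexity gives the first line below, (3) and (7) give the second, and expanding the square gives the third:
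$$\begin{aligned}A_t\Phi(q_t)&\le A_{t-1}\Phi(y_{t-1})+\eta_t\Phi(x^\circ)+\eta_t\langle d_t,v_{t-1}-x^\circ\rangle,\\\Phi(y_t)&\le\Phi(q_t)-\tfrac\lambda2\big(\rho\|d_t\|^2-e^2\big),\\\tfrac12D_t^2&=\tfrac12D_{t-1}^2-\eta_t\langle g_t,v_{t-1}-x^\circ\rangle+\tfrac12\eta_t^2\|g_t\|^2 .\end{aligned}$$
Combining them with $\|g_t-d_t\|\le e+\sqrt a\|d_t\|$,
$$\Psi_t-\Psi_{t-1}\le-\tfrac{\lambda A_t}2\big(\rho\|d_t\|^2-e^2\big)+\tfrac12\eta_t^2\|g_t\|^2+\eta_t\big(e+\sqrt a\|d_t\|\big)D_{t-1}.$$
By (7), $\|g_t\|^2\le4\|d_t\|^2+2e^2$. With (12) and Young's inequality,
$$\begin{aligned}\tfrac12\eta_t^2\|g_t\|^2&\le\lambda A_t\Big(\frac\rho4\|d_t\|^2+\frac{e^2}8\Big),\\\eta_t\sqrt a\,\|d_t\|D_{t-1}&\le\frac{\lambda A_t\rho}4\|d_t\|^2+\frac{2sa}\rho D_{t-1}^2,\\\eta_te\,D_{t-1}&\le2\eta_tA_ne^2+\frac{\eta_t}{8A_n}D_{t-1}^2 .\end{aligned}$$
The terms in $\|d_t\|^2$ cancel, leaving
$$\Psi_t-\Psi_{t-1}\le(\lambda+2\eta_t)A_ne^2+\Big(\frac{2sa}\rho+\frac{\eta_t}{8A_n}\Big)D_{t-1}^2 .$$
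By (12), the coefficients of $D_{t-1}^2$ sum to at most $1/4$. Also $D_{t-1}^2\le2\max_i\Psi_i$. Summing and rearranging,
$$\max_{t\le n}\Psi_t\le D_0^2+(2n\lambda+4A_n)A_ne^2. \tag{13}$$
Since $k\ge1$ and $a,\rho\le1$, we have $n\lambda\le2095/(\rho\mu)$. Dividing (13) by $A_n$ gives
$$\Phi(x_j)-\bar F^*\le\frac{\mu D_0^2}{64}+\frac{4500\,e^2}{\rho\mu}=\frac{\mu D_0^2}{64}+0.3\,\xi_*. \tag{14}$$

*Induction over epochs.* Put $\xi_j'=\xi_j+\xi_*$. We claim that $\|x_j-\bar w\|^2\le4\xi_j'/\mu$. This holds for $j=0$ because $\xi_0=2^J\xi\ge\Delta_0$.

Assume it for $j-1$, so that $\|x_{j-1}-\bar w\|^2\le8\xi_j'/\mu$. The choice of $k_j$ gives $\lambda_j\zeta^2\le\xi_j/4$ and $(1+b^2)\lambda_j\le1/\mu$. By (6), $\|x^\circ-\bar w\|^2\le\xi_j/(2\mu)$. Thus $D_0^2\le12.5\,\xi_j'/\mu$, and (14) gives
$$\Phi_{\lambda_j}(x_j)-\bar F^*\le\xi_j'/2 .$$
By (6) again, $\frac\mu4\|x_j-\bar w\|^2\le\xi_j'/2+\xi_j/8\le\xi_j'$. This completes the induction. The case $j=J$ is the asserted error bound.

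*Rounds and size of the iterates.* We have
$$n_j\le C\Big[\frac{1+b^2}\rho+\frac{\zeta}{\sqrt{\rho\mu\xi_j}}+\frac{a\zeta^2}{\rho\mu\xi_j}\Big].$$
The last two terms form geometric series in $j$, so summing gives (8).

Inequality (13) bounds each $D_t$. It also bounds $\Phi(y_t)-\Phi(x^\circ)$, because $A_t\ge A_n/n^2$ for $t\ge1$. Then (6) bounds $\|y_t-\bar w\|$, and $q_t$ is a convex combination of $y_{t-1}$ and $v_{t-1}$. All these bounds are polynomial in the parameters. ∎
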